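# A MULTISTAGE INVENTORY MODEL WITH LIMITED PRODUCTION CAPACITIES: A DISTRIBUTION-FREE GUARANTEE FOR BASE-STOCK POLICIES

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study a single-product serial or assembly system with backorders, linear costs, fixed lead times and a limited, possibly random, capacity at each stage. Let $p$ be the backorder cost rate, $H$ the holding cost rate of a finished unit, and $\beta=p/(p+H)$. With i.i.d. data and mean capacities above mean demand, a modified echelon base-stock policy has average cost at most $1/(1-e^{-\beta})$ times the optimum. Its levels minimize an explicit convex function. The factor does not depend on the number of stages, the lead times, the capacities or the demand distribution, and it is below 2.55 when $p\ge H$. The same factor holds for discounted cost when the initial stock entails no unavoidable holding cost, and $1+1/\beta$ holds from any initial state. The first factor is asymptotically exact as $\beta\to0$ for average cost and as $\beta\to1$ for discounted cost. If externally supplied stages of constant capacity also have fixed costs, and $p\ge H$, a modified $(s,S)$ policy is within a factor 3.88 of the optimal average cost.

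## 1. Introduction.

Federgruen and Zipkin [3, 4] showed that a single facility with limited capacity should follow a modified base-stock policy, that is, it should raise its stock toward a fixed level as fast as it can. In [4, Theorem 7 and Corollary 1] they also related that level to a one-period problem in which the stock is reduced by the shortfall due to the capacity limit. This paper asks how much of this survives when the product passes through many facilities. We consider a single-product, periodic-review serial or assembly system. Each stage has a fixed lead time and its own capacity, which may be random. Holding and backorder costs are linear.

Without capacity limits, optimal policies were found by Clark and Scarf [2] and Rosling [15]. With them, base-stock policies are no longer optimal (Speck and van der Wal [19]). Optimal policies have been described for two stages with the bottleneck downstream (Parker and Kapuscinski [14]) and for identical capacities (Janakiraman and Muckstadt [11]). In queueing models they involve state-dependent switching curves [1, 21]. Much of the literature therefore restricts attention to modified echelon base-stock policies, following Glasserman and Tayur [6].

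The best justification of this restriction that we know is due to Huh, Janakiraman and Nagarajan [10]. For serial systems they bound the ratio to the optimal cost, and show that their bounds approach one at high service levels when demand is light-tailed. Constant-factor guarantees exist for cost-balancing policies, with one capacitated stage [12] or several uncapacitated ones [13]. To our knowledge, no guarantee for base-stock policies has been uniform in the number of capacitated stages and in the demand distribution.

Our goal is such a guarantee. With $\beta=p/(p+H)$ the usual critical fractile, put
$$\rho(\beta)=\frac1{1-e^{-\beta}} .$$
Thus $\rho(0.5)<2.55$, $\rho(0.9)<1.69$, and $\rho(\beta)\to e/(e-1)$ as $\beta\to1$. For stable systems with i.i.d. data, we prove that a modified echelon base-stock policy has average cost at most $\rho(\beta)$ times that of any policy. Its levels solve a multivariate newsvendor problem, a multistage counterpart of the one in [4]. No guarantee for this class of policies can be smaller than $1+1/\ln(1+p/H)$. This lower bound exceeds 2.44 at $\beta=0.5$, and differs from $\rho(\beta)$ by $O(\beta)$ as $\beta\to0$. We do not determine the exact worst case for fixed $\beta$.

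The proof uses no structural property of an optimal policy. We take any competing policy and set each base-stock level at the $q$-quantile of that policy's inventory position. A maximal inequality shows that expected backorders then grow by at most the factor $1/q$, however many stages there are. The ingredients have precedents. Path representations of shortfalls in serial systems appear in [5, 9]. The maximal inequality adapts the classical argument of Lévy and Ottaviani. Averaging over $q$ leads to a calculation familiar from prophet inequalities [7].

With a fixed production cost, it was asked in [4] whether a modified $(s,S)$ policy is optimal for one stage. It need not be [17, 22], although it performs well numerically [16], and a randomized balancing policy is known to be within a factor 4 [18]. We prove a guarantee for modified $(s,S)$ policies in the multistage system, with fixed costs at externally supplied stages of constant capacity. One step bounds the concentration of a policy's inventory position by its order frequency, as Hu [8] does for an uncapacitated two-stage system.

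§2 describes the model. §3 proves the maximal inequality and the factor $1+1/\beta$ for finite horizons, where the data and the levels may vary with time and with a Markov environment. §§4 and 5 treat stationary policies under the discounted and average-cost criteria. §6 gives the lower bounds, and §7 adds fixed costs.

## 2. Notation and assumptions.

There are $N$ stages. Stage 1 serves the customers. Every other stage supplies exactly one stage, and these links form a tree rooted at stage 1. Starting a unit at a stage consumes one unit from each of its suppliers.

$P_i$ = the set of stages supplying stage $i$. If $P_i$ is empty, stage $i$ has ample external supply.

$l_i$ = lead time of stage $i$, a nonnegative integer.

$L_i$ = sum of the lead times on the route from stage $i$ to stage 1, both included.

$D_t$ = demand in period $t=0,1,\dots$, a nonnegative random variable; $C_t=D_0+\dots+D_t$.

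$b_{it}$ = capacity of stage $i$ in period $t$, with values in $[0,\infty]$; $b_t=(b_{1t},\dots,b_{Nt})$.

$u_i(t)$ = cumulative quantity started at stage $i$ through period $t$; $a_i=u_i(-1)$.

$y_i(t)=u_i(t)-C_t$, the echelon inventory position.

$h_i>0$ = echelon holding cost rate; $H=\sum_i h_i$.

$p>0$ = backorder cost rate; $\beta=p/(p+H)$.

In period $t$, $D_t$ and $b_t$ are observed, the stages act in order from upstream to downstream, and then costs are charged. A *policy* is a real-valued process $u$, adapted to the history $\mathcal F_t$ (which may include randomization), such that for $t\ge0$
$$u_i(t-1)\le u_i(t)\le \bar u_i(t):=\min\Big\{u_i(t-1)+b_{it},\ \min_{j\in P_i}u_j(t-l_j)\Big\}. \tag{1}$$
The numbers $u_i(t)$, $t<0$, form the given initial state. They are nondecreasing in $t$, and $u_i(t)\le u_j(t-l_j)$ for $j\in P_i$. The system starts *empty* if they are all zero.

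Define
$$X_t=C_t-u_1(t-l_1),\qquad I_i(t)=u_i(t-L_i)-C_t,\qquad R_i(t)=I_i(t)+X_t^+ .$$
Then $X_t^+$ is the backlog. The quantity $R_i(t)$ counts the units that were started at stage $i$ early enough to be sold by period $t$, but are unsold. Since $X_t\ge -I_i(t)$ by (1),
$$I_i(t)^+\le R_i(t)\le I_i(t)^++X_t^+ . \tag{2}$$
The cost in period $t$ is
$$G_t=\sum_{i:\,L_i\le t}h_iR_i(t)+pX_t^+ .$$
The model of [4], with linear holding and backorder costs and no production cost, is the case $N=1$, $l_1=1$.

This is the usual echelon accounting with two omissions.

- Stock in transit is not charged. Under the average-cost criterion this charge, like a linear production cost, adds the same nonnegative constant for all policies that keep up with demand. Including it can only improve our ratios.
- $R_i(t)$ is not charged for $t<L_i$, when it consists of units started before period 0. If these terms are included, then by (2) the same constant is added to the upper and lower cost estimates below, and the guarantees are unchanged.

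Each result states which of the following assumptions it uses.

**ASSUMPTION 1.** There is an observed exogenous process $\omega_t$, with values in a standard Borel space, such that given $\omega_t$, the future $(\omega_r,D_r,b_r)_{r>t}$ is independent of $\mathcal F_t$.

**ASSUMPTION 2.** The vectors $(D_t,b_t)$ are identically distributed, each is independent of $\mathcal F_{t-1}$, and $\mu=ED_0<\infty$.

**ASSUMPTION 3.** $0<\mu<Eb_{i0}$ for all $i$.

Assumption 1 allows seasonal demand and Markov breakdowns. Assumption 2 implies Assumption 1 with $\omega_t$ constant, and it allows any dependence among the demand and capacities of one period. Under Assumption 2 we write $D^{(n)}$ for an $n$-period demand and put
$$\psi_i(y)=E(y-D^{(L_i)})^+ .$$
Assumption 3 is needed only for average costs.

Let $s_i(t)\le S_i(t)$ be real functions of $t$ and $\omega_t$. The *modified $(s,S)$ policy* $\delta[s,S]$ sets
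$$u_i(t)=\min\{C_t+S_i(t),\ \bar u_i(t)\}\quad\text{if } u_i(t-1)-C_t<s_i(t),$$
and $u_i(t)=u_i(t-1)$ otherwise. The *modified (echelon) base-stock policy* is $\delta[S]=\delta[S,S]$. These policies are *stationary* if the levels are constants. Under $\delta[s,S]$,
$$u_i(t)\le\max\Big\{a_i,\ \max_{0\le\tau\le t}\,[C_\tau+S_i(\tau)]\Big\}. \tag{3}$$

We represent the upper limits in (1) by a network with nodes $(i,t)$. Each node with $t\ge0$ receives an arc of length $b_{it}$ from $(i,t-1)$, and an arc of length zero from $(j,t-l_j)$ for each $j\in P_i$. Nodes with $t<0$ receive no arcs. Let $\Gamma_i(\tau,t)$ be the length of a shortest path from $(i,\tau)$ to $(1,t-l_1)$, or $\infty$ if there is none. For $0\le\tau\le t-L_i$ put
$$Z_i(\tau,t)=C_t-C_\tau-\Gamma_i(\tau,t).$$
*This variable depends only on the demands and capacities of periods $\tau+1,\dots,t$.* Finally, put
$$X_t^0=\max_{i,\ \tau<0}\,[C_t-u_i(\tau)-\Gamma_i(\tau,t)],\qquad 
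\hat X_t(s)=\max\Big\{X_t^0,\ \max_{i,\ 0\le\tau\le t-L_i}[Z_i(\tau,t)-s_i(\tau)]\Big\}.$$
None of these quantities depends on the policy.

**LEMMA 1.** (a) *Under every policy, $X_t\ge X^0_t$, and $X_t\ge Z_i(\tau,t)-y_i(\tau)$ for $0\le\tau\le t-L_i$.*

(b) *Under $\delta[s,S]$, $X_t\le\hat X_t(s)$. Consequently*
$$G_t\le\sum_{i:\,L_i\le t}h_iI_i(t)^++(p+H)\hat X_t(s)^+ . \tag{4}$$

**Proof.** (a) By (1), $u$ increases along an arc by at most the arc's length. Hence $u_1(t-l_1)\le u_i(\tau)+\Gamma_i(\tau,t)$.

(b) Start at the node $(1,t-l_1)$. Suppose the current node $(i,\tau)$ has $\tau\ge0$ and $y_i(\tau)<s_i(\tau)$. Then $u_i(\tau)=\bar u_i(\tau)$, so along some incoming arc $u$ increases by exactly the arc's length. Move to the tail of that arc.

Each move goes back in time or upstream, so we reach a node $(i,\tau)$ with $\tau<0$ or $y_i(\tau)\ge s_i(\tau)$. There $u_1(t-l_1)\ge u_i(\tau)+\Gamma_i(\tau,t)$. In the first case $X_t\le X_t^0$, and in the second $X_t\le Z_i(\tau,t)-s_i(\tau)$. Now (4) follows from (2). ∎

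## 3. Finite-horizon problems.

In this section we compare a base-stock policy with an arbitrary policy $\pi$, period by period. A superscript $\pi$ marks the variables of that policy.

**LEMMA 2.** *Let Assumption 1 hold. If $\Pr\{y_i^\pi(\tau)\le s_i(\tau)\mid\omega_\tau\}\ge q$ for all $i$ and $\tau$, then for all $t$ and $\theta$,*
$$q\Pr\{\hat X_t(s)>\theta\}\le\Pr\{X^\pi_t>\theta\}.$$

**Proof.** Call a pair $(i,\tau)$ with $0\le\tau\le t-L_i$ *critical* if $Z_i(\tau,t)-s_i(\tau)>\theta$. Let $E_{i\tau}$ be the event that $\tau$ is the *latest* period having a critical pair, and $i$ is the smallest stage critical in that period. Let $E_0$ be the event that no pair is critical and $X_t^0>\theta$. These events are disjoint, and
$$\Pr\{\hat X_t(s)>\theta\}=\Pr E_0+\sum_{i,\tau}\Pr E_{i\tau}. \tag{5}$$
By Lemma 1(a), $X_t^\pi>\theta$ on $E_0$, and also on $E_{i\tau}\cap\{y_i^\pi(\tau)\le s_i(\tau)\}$. Thus
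$$\Pr\{X^\pi_t>\theta\}\ge\Pr E_0+\sum_{i,\tau}\Pr\big(E_{i\tau}\cap\{y_i^\pi(\tau)\le s_i(\tau)\}\big). \tag{6}$$
The event $E_{i\tau}$ involves only pairs $(j,r)$ with $r\ge\tau$, so it is determined by $\omega_\tau$ and the data after period $\tau$. Given $\omega_\tau$ it is therefore independent of $y_i^\pi(\tau)$. Hence each summand in (6) is at least $q\Pr E_{i\tau}$. ∎

**THEOREM 1.** *Let Assumption 1 hold. For every initial state and every policy $\pi$ there are levels $S_i(t)$, depending only on $t$ and $\omega_t$, such that*
$$EG_t^{\delta[S]}\le(1+1/\beta)\,EG^\pi_t\qquad\text{for all } t\ge 0 .$$
*In particular, this factor holds for the total cost over any horizon, discounted or not.*

**Proof.** Fix $q\in(0,1)$, and let $S_i(\tau)$ be the smallest conditional $q$-quantile of $y_i^\pi(\tau)$ given $\omega_\tau$. Integrating Lemma 2 over $\theta\ge0$ gives $E\hat X_t(S)^+\le q^{-1}E(X_t^\pi)^+$.

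For $t\ge L_i$, (3) shows that under $\delta[S]$
$$I_i(t)\le \hat I:=\max\Big\{a_i-C_t,\ \max_{0\le\tau\le t-L_i}[S_i(\tau)-(C_t-C_\tau)]\Big\}.$$
Since $u_i^\pi$ is nondecreasing, $I_i^\pi(t)$ is at least $a_i-C_t$ and at least each $y_i^\pi(\tau)-(C_t-C_\tau)$. Also $\Pr\{y_i^\pi(\tau)\ge S_i(\tau)\mid\omega_\tau\}\ge1-q$.

Now repeat the proof of Lemma 2, partitioning by the latest $\tau$ with $S_i(\tau)-(C_t-C_\tau)>\theta$. The result is $(1-q)\Pr\{\hat I>\theta\}\le\Pr\{I_i^\pi(t)>\theta\}$. By (2) and (4),
$$EG_t^{\delta[S]}\le\frac1{1-q}\sum_{i:\,L_i\le t}h_iER_i^\pi(t)+\frac1{\beta q}\,pE(X_t^\pi)^+ .$$
Both coefficients equal $1+1/\beta$ when $q=1/(1+\beta)$. ∎

## 4. The infinite-horizon discounted problem.

In this section we obtain constant levels and a smaller factor. Assumption 2 is in force. As in [4], capacity need not exceed mean demand.

Fix $\alpha\in(0,1)$. Let $T$ be independent of all else, with $\Pr\{T=t\}=(1-\alpha)\alpha^t$ for $t\ge0$. The normalized discounted cost of $\pi$ is
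$$V(\pi)=EG^\pi_T=A+B,$$
where $B=pE(X_T^\pi)^+$ and $A$ is the holding cost. Put $v^*=\inf_\pi V(\pi)$ and
$$v_0=\sum_ih_iE[(a_i-C_T)^+;\,T\ge L_i].$$
This is the holding cost that the initial stock forces on every policy. Thus $v_0\le v^*$, and $v_0=0$ from an empty start.

Since $y_i(t-L_i)$ is independent of later demands, every policy satisfies
$$E[I_i(T)^+;\,T\ge L_i]=\alpha^{L_i}E\psi_i(y_i(T)). \tag{7}$$
Given $\pi$ and $0<q<1$, let $Q_i(q)=\inf\{z:\Pr\{y_i^\pi(T)\le z\}\ge q\}$, and let $Q(q)$ be the vector of these quantiles.

**LEMMA 3.** (a) $E\hat X_T(Q(q))^+\le B/(pq)$.

(b) $\int_0^1\sum_ih_i\alpha^{L_i}\psi_i(Q_i(q))\,dq\le A$.

(c) *For every $\lambda>0$ there is $S\in\mathbb R^N$ with*
$$\sum_ih_i\alpha^{L_i}\psi_i(S_i)+\lambda E\hat X_T(S)^+\le\frac{V(\pi)}{1-e^{-p/\lambda}} .$$

**Proof.** (a) Fix $\theta$, and use (5) and (6) with the constant levels $s=Q(q)$. The event $E_{i\tau}$ is now independent of $y_i^\pi(\tau)$. Its probability depends only on $i$ and $t-\tau$; call it $e_{i,t-\tau}$, with $e_{in}=0$ for $n<L_i$.

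Multiply (5) and (6) by $(1-\alpha)\alpha^t$ and sum over $t$. The sum in (5) becomes $\sum_{i,n}\alpha^ne_{in}$. The sum in (6) is a convolution, and it becomes
$$\sum_i\Big(\sum_n\alpha^ne_{in}\Big)\Pr\{y_i^\pi(T)\le Q_i(q)\}\ \ge\ q\sum_{i,n}\alpha^ne_{in}.$$
Hence $q\Pr\{\hat X_T(Q(q))>\theta\}\le\Pr\{X_T^\pi>\theta\}$. Integrate over $\theta\ge0$.

(b) We have $\int_0^1\psi_i(Q_i(q))\,dq=E\psi_i(y_i^\pi(T))$. Apply (7) and (2).

(c) Put $S=Q(q)$ in the left side, and integrate over $e^{-p/\lambda}<q<1$. The integral of $1/q$ over this interval is $p/\lambda$. By (a), (b) and $\psi_i\ge0$, the result is at most $A+B$. Some $q$ does at least as well as the average. ∎

**THEOREM 2.** *Let Assumption 2 hold, and fix the initial state.*

(a) *The convex function*
$$\Psi(S)=\sum_ih_i\alpha^{L_i}\psi_i(S_i)+(p+H)E\hat X_T(S)^+$$
*attains its minimum on $\mathbb R^N$, and every minimizer $S$ satisfies*
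$$V(\delta[S])\le\rho(\beta)\,v^*+v_0 .$$

(b) *Whatever the value of $v_0$,* $\ \inf_{S\in\mathbb R^N}V(\delta[S])\le(1+1/\beta)\,v^*$.

**Proof.** (a) $\Psi$ is convex because $\hat X_T$ is a maximum of affine functions of $S$. It is finite because $EC_T<\infty$. Since $Z_i(t-L_i,t)\ge0$,
$$\psi_i(S_i)\ge S_i-\mu L_i,\qquad E\hat X_T(S)^+\ge-\alpha^{L_i}S_i, \tag{8}$$
so $\Psi$ has bounded sublevel sets and attains its minimum.

Under $\delta[S]$, (3) gives $y_i(t)\le\max\{S_i,a_i-C_t\}$. Therefore
$$I_i(t)^+\le(S_i-C_t+C_{t-L_i})^++(a_i-C_t)^+ ,\qquad t\ge L_i,$$
and (4) yields $V(\delta[S])\le\Psi(S)+v_0$. Lemma 3(c) with $\lambda=p+H$ shows that $\min\Psi\le\rho(\beta)V(\pi)$ for every $\pi$.

(b) Take $S=Q(q)$. Under $\delta[S]$ we have $y_i(t)\le\max\{S_i,y_i^\pi(t)\}$, because $a_i-C_t\le y_i^\pi(t)$. As $\psi_i$ is nonnegative and nondecreasing,
$$E\psi_i(y_i(T))\le q\,\psi_i(Q_i(q))+\int_q^1\psi_i(Q_i(r))\,dr\le\frac1{1-q}\int_0^1\psi_i(Q_i(r))\,dr .$$
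By (4), (7) and Lemma 3, $V(\delta[S])\le A/(1-q)+B/(\beta q)$. Choose $q=1/(1+\beta)$. ∎

## 5. The average cost of (modified) base-stock policies.

In this section we remove the dependence on the initial state and obtain the newsvendor problem that determines the levels. Assumptions 2 and 3 are in force. Put
$$g(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}EG_t^\pi,\qquad g^*=\inf_\pi g(\pi).$$

Consider a copy of the i.i.d. data and of the network, extended to all integer times. In this copy define
$$W_i=\sup_{n\ge L_i}Z_i(-n,0),\qquad M(s)=E\max_i\,(W_i-s_i)^+ .$$
The variable $W_i\ge0$ is the stationary shortfall of the route from stage $i$ to the customer, including lead-time demand. If capacities are constant and $\underline b_i$ is the smallest one on that route, then
$$W_i=\sup_{n\ge L_i}\,[D_0+D_{-1}+\dots+D_{1-n}-(n-L_i)\underline b_i].$$
The joint law of the $W_i$ involves neither the costs nor the policy.

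**LEMMA 4.** *For constant levels $s\le S$,*
$$g(\delta[s,S])\le\sum_ih_i(S_i-\mu L_i)+(p+H)M(s).$$

**Proof.** We may assume $M(s)<\infty$, so that every $W_i$ is integrable. For large $t$,
$$EG_t=\sum_ih_i\,[Ey_i(t-L_i)-\mu L_i]+(p+H)EX_t^+ .$$
By (3), $Ey_i(t)\le E\max\{S_i,a_i-C_t\}\to S_i$. By Lemma 1(b), $EX_t^+\le M(s)+E(X_t^0)^+$. It remains to show that $E(X_t^0)^+\to0$.

Let $l=\max_il_i$. The first arc of a path from a node of negative time enters a node $(k,\tau)$ with $0\le\tau\le l$. Hence, for large $t$,
$$X_t^0\le\text{constant}+C_l+\max_{k,\ 0\le\tau\le l}Z_k(\tau,t).$$
Each $Z_k(\tau,t)$ is stochastically smaller than $W_k$, so the variables $(X_t^0)^+$ are uniformly integrable.

Choose $c<\infty$ such that $\mu':=\min_iE\min\{b_{i0},c\}>\mu$. A path from $(k,\tau)$ to $(1,t-l_1)$ contains $t-\tau-L_k$ capacity arcs. They form at most $N$ runs, each consisting of consecutive periods at one stage. The strong law for the truncated capacities thus gives $\Gamma_k(\tau,t)\ge\mu't-o(t)$ almost surely, while $C_t=\mu t+o(t)$. So $Z_k(\tau,t)\to-\infty$, and $(X_t^0)^+\to0$ almost surely and in mean. ∎

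Define
$$\Phi(S)=\sum_ih_i(S_i-\mu L_i)+(p+H)M(S),\qquad 
\varphi(\lambda)=\inf_S\Big\{\sum_ih_i\psi_i(S_i)+\lambda M(S)\Big\}.$$

**THEOREM 3.** *Let Assumptions 2 and 3 hold, and let $g^*<\infty$.*

(a) *For every $\lambda>0$,* $\ g^*\ge(1-e^{-p/\lambda})\,\varphi(\lambda)$.

(b) *The function $\Phi$ is finite and convex, and it attains its minimum. Every minimizer $S^*$ satisfies, from every initial state,*
$$g(\delta[S^*])\le\varphi(p+H)\le\rho(\beta)\,g^* .$$

**Proof.** (a) Let
$$M_\alpha(S)=E\max_{i,\ L_i\le n\le T}\,(Z_i(-n,0)-S_i)^+ ,$$
an empty maximum being zero. Then $M_\alpha$ is continuous, and $-\alpha^{L_i}S_i\le M_\alpha(S)\le E\hat X_T(S)^+$. Moreover $M_\alpha(S)$ increases to $M(S)$ as $\alpha\uparrow1$.

Take $\pi$ with $g(\pi)<\infty$, and let $\alpha_k\uparrow1$. By the Abelian theorem for nonnegative sequences, the corresponding values $V(\pi)$ have upper limit at most $g(\pi)$. Let $S^k$ be given by Lemma 3(c) for $\alpha_k$. By (8) these vectors are bounded, so we may assume $S^k\to S$.

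For fixed $\alpha$ and large $k$ we have $M_{\alpha_k}(S^k)\ge M_\alpha(S^k)$. Letting $k\to\infty$ gives
$$\sum_ih_i\psi_i(S_i)+\lambda M_\alpha(S)\le\frac{g(\pi)}{1-e^{-p/\lambda}} .$$
Now let $\alpha\uparrow1$ and take the infimum over $\pi$.

(b) By (a), $M$ is finite at one point, hence everywhere. It is clearly convex. Write
$$\Phi(S)=\sum_ih_i\,[S_i+M(S)-\mu L_i]+pM(S).$$
Since $M(S)\ge EW_i-S_i\ge\mu L_i-S_i$, every term is nonnegative, and $\Phi(S)\ge\max\{h_i(S_i-\mu L_i),-pS_i\}$ for each $i$. So the minimum is attained. Lemma 4 and (8) give $g(\delta[S^*])\le\Phi(S^*)\le\varphi(p+H)$. Apply (a) with $\lambda=p+H$. ∎

Where $\Phi$ is differentiable and ties have probability zero, the levels $S^*$ are characterized by
$$\Pr\Big\{W_i-S_i=\max_j\,(W_j-S_j)>0\Big\}=\frac{h_i}{p+H},\qquad i=1,\dots,N .$$
Each stage is thus responsible for a share of the stockouts proportional to its holding cost. For $N=1$ this is the critical-fractile rule for the optimal level (Tayur [20]), the undiscounted form of [4, Corollary 1].

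Other values of $\lambda$ in Theorem 3(a) can give a better bound for a particular system. The next result uses them to obtain asymptotic optimality, as in [10], for assembly systems and random capacities. Its hypothesis holds, for example, if $-\ln\Pr\{W_i>x\}\sim c\,x^{\nu}$ for some $c,\nu>0$. This includes heavy tails.

**COROLLARY 1.** *In Theorem 3, suppose each $W_i$ is bounded or satisfies $\Pr\{W_i>(1+\epsilon)x\}=o(\Pr\{W_i>x\})$ as $x\to\infty$, for every $\epsilon>0$. Fix all data except $p$. Then for every $\eta>0$ we have $g(\delta[S^*])\le(1+\eta)g^*$ for all sufficiently large $p$.*

**Proof.** Fix $\epsilon>0$ and $k\ge1$. By hypothesis there is $c\ge0$ such that, for all $i$ and all $x\ge0$,
$$\Pr\{W_i>(1+\epsilon)x+c\}\le\frac{\Pr\{W_i>x\}}{(1+\epsilon)kN}.$$
Let $S\ge0$ and $S_i'=(1+\epsilon)S_i+c$. Integrating over $x\ge S_i$ and summing over $i$ gives $M(S')\le M(S)/k$. Also $\psi_i(S_i')\le S_i'\le(1+\epsilon)[\psi_i(S_i)+\mu L_i]+c$.

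The infimum defining $\varphi$ may be restricted to $S\ge0$. Hence $\varphi(k\lambda)\le(1+\epsilon)\varphi(\lambda)+c'$, with $c'$ independent of $\lambda$. If $\varphi\equiv0$ there is nothing to prove. Otherwise, since $\varphi$ is nondecreasing, it has a positive or infinite limit, and in both cases $\varphi(k\lambda)/\varphi(\lambda)\to1$ as $\lambda\to\infty$.

Theorem 3 with $\lambda=p/k$ now gives $\limsup_{p\to\infty} g(\delta[S^*])/g^*\le1/(1-e^{-k})$. Let $k\to\infty$. ∎

## 6. Sharpness of the bounds.

In this section we show that $\rho(\beta)$ cannot be improved asymptotically at either end of its range. For part (a) below, note that as $\beta\to0$,
$$\rho(\beta)=\frac1\beta+\frac12+\frac\beta{12}+O(\beta^2),\qquad 
1+\frac1{\ln(1+p/H)}=\frac1\beta+\frac12-\frac\beta{12}+O(\beta^2).$$

**THEOREM 4.** *Let $\eta>0$.*

(a) *For all $p,H>0$ there is a two-stage serial system with constant capacities, satisfying Assumptions 2 and 3, in which every stationary modified base-stock policy has*
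$$g(\delta[S])/g^*\ge1+1/\ln(1+p/H)-\eta .$$

(b) *There are an assembly system satisfying Assumption 2 with $\beta>1-\eta$, a discount factor, and an initial state with $v_0=0$, such that every stationary modified base-stock policy has*
$$V(\delta[S])/v^*\ge e/(e-1)-\eta .$$

**Proof.** (a) Let $l_1=l_2=0$, $b_{1t}=1$ and $b_{2t}=\infty$, and start empty. Demand is 2 with probability $r/(1+r)$ and 0 otherwise, where $r=e^{-1/\sigma}$ and $\sigma>0$. Then $W_1=W_2=W$ is the maximum of a simple random walk, and $\Pr\{W\ge k\}=r^k$. So $W$ has the law of the integer part of an exponential variable with mean $\sigma$.

Under $\delta[S]$ we have $y_2(t)=\max\{S_2,-C_t\}$, which eventually equals $S_2$. Lemma 1(a) and Fatou's lemma give $\liminf_tEX_t^+\ge E(W-S_2)^+$. Since $R_2(t)\ge S_2+X_t^+$,
$$g(\delta[S])\ge h_2S_2+(p+h_2)E(W-S_2)^+\ge\sigma h_2\,[1+\ln(1+p/h_2)]-(p+H).$$
The last step replaces $W$ by the exponential variable and minimizes over $S_2$.

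Now let both stages start the same quantities, with $u_1(t)=\min\{C_t+z,\ u_1(t-1)+1\}$ and $z=\sigma\ln(1+p/H)$. Then $z-y_1(t)$ obeys Lindley's recursion, with limit $W$. Hence
$$g^*\le HE(z-W)^++pE(W-z)^+\le\sigma H\ln(1+p/H)+(p+H).$$
Take $h_2$ close to $H$, and then $\sigma$ large.

(b) Fix an integer $n\ge2$ and a small $\epsilon>0$. Let $\alpha=1-1/n$, $p=1/\epsilon$ and $D_t\equiv1$. Stage 1 has $l_1=0$ and $h_1=\epsilon$. Its capacity is 0 (an outage) with probability $\epsilon$, and $\infty$ otherwise. It assembles $n+1$ externally supplied components, which we label by superscripts $j=0,\dots,n$.

- Component $j<n$ has lead time $j$, infinite capacity, and holding rate $\alpha(1-\alpha)$.
- Component $n$ has lead time $n+1$, capacity 1, and holding rate $\epsilon$.

Thus $H\le1+2\epsilon$, and $\beta\to1$ as $\epsilon\to0$.

Here $I^j(t)$ is the cumulative delivery of component $j$ less the cumulative demand, with $C_{-1}=0$. Choose the initial state so that $u_1(-1)=1$, $I^j(t)=1$ for $-1\le t<j$, and $I^n(n)=0$. Then $a^j=j+1$, so $v_0=0$. Under every policy, $I^n(t)\le0$ for $t\ge n$.

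Consider $\delta[S]$. For $j<n$ and $t\ge j$ we have $I^j(t)=\max\{S^j-j,\ j-t\}$. Put $w_j=\min\{(S^j-j)^+,1\}$. By (2), the holding cost of component $j$ contributes at least $(1-\alpha)\alpha^{j+1}w_j$ to $V$.

An outage in period $t$ forces $X_t\ge1-I^j(t-1)$ for every $j$. Hence $pEX_{j+1}^+\ge1-w_j$ for $j<n$, and $pEX_t^+\ge1$ for $t>n$. Adding these costs,
$$V(\delta[S])\ge\sum_{j<n}(1-\alpha)\alpha^{j+1}+\alpha^{n+1}=\alpha .$$

Next let $\pi$ keep every $I^j(t)$ equal to 1 for $t<n$ and to 0 for $t\ge n$, while stage 1 assembles all it can. This is feasible. Let $J_t$ be the number of consecutive outages ending in period $t$, so that $\Pr\{J_t\ge k\}\le\epsilon^k$. Then $X_t^+\le(J_t-1)^+$ for $t\le n$, and $X_t^+\le J_t$ for $t>n$. Therefore
$$V(\pi)\le\sum_{j<n}\alpha(1-\alpha)(\alpha^j-\alpha^n)+\alpha^{n+1}+O(\epsilon)=\alpha(1-\alpha^n)+O(\epsilon),$$
where we used $n(1-\alpha)=1$. Since $\alpha^n\to1/e$, it suffices to take $n$ large and then $\epsilon$ small. ∎

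Part (b) uses the convention of §2 that $R_i(t)$ is charged only from period $L_i$ on. Part (a) depends on neither of the accounting conventions.

## 7. Fixed production costs.

In this section stage $i$ pays $K_i\ge0$ in each period with $u_i(t)>u_i(t-1)$. These charges are now included in $V$, $g$ and $g^*$.

**ASSUMPTION 4.** If $K_i>0$, then $P_i$ is empty and $b_{it}$ equals a constant $b_i\in(0,\infty]$.

This covers the single-stage problem raised in [4], with linear holding and backorder costs. It also covers a serial system with a fixed cost at its top stage, and an assembly system with a fixed cost for each purchased component. Let $m(x)=\sum_{n\ge0}\Pr\{D^{(n)}\le x\}$ be the renewal function of demand. For $s\le S$ put
$$\Theta(s,S)=\sum_ih_i\psi_i(S_i)+(p+H)M(s)+\sum_{i:\,K_i>0}K_i\Big[\frac1{m(S_i-s_i)}+\frac\mu{b_i}\Big].$$

**THEOREM 5.** *Let Assumptions 2–4 hold, and let $g^*<\infty$. Let $\kappa>0$ solve $\kappa(1/\beta+e^\kappa)=1$. Then $\Theta$ attains its minimum, and every minimizer satisfies*
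$$g(\delta[s,S])\le\frac{g^*}{1-e^{-\kappa}} .$$
*The factor is less than 3.88 when $p\ge H$, and its limit as $\beta\to1$ is less than 3.03.*

**Proof.** We first show that $g(\delta[s,S])\le\Theta(s,S)$. Let $K_i>0$. Since supply is ample, each production run at stage $i$ either has size $b_i$ or brings the position to $S_i$. By (3), runs of the first kind have long-run frequency at most $\mu/b_i$. Between two runs of the second kind, demand exceeds $S_i-s_i$. By the elementary renewal theorem their frequency is at most $1/m(S_i-s_i)$. Lemma 4 and (8) bound the other costs.

The function $m$ is nondecreasing and right-continuous, so $\Theta$ is lower semicontinuous. On a sublevel set of $\Theta$, $S$ is bounded above and $s$ is bounded below. Hence the minimum is attained.

Now take $\pi$ with $g(\pi)<\infty$, and let $\alpha$ be close to 1, so that $V(\pi)$ is bounded. Let $f_i$ be the probability that $\pi$ produces at stage $i$ in period $T$. Then $V(\pi)=A+B+F$, with $A$ and $B$ as in §4 and $F=\sum_iK_if_i$. We claim that, when $K_i>0$,
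$$\Pr\{s_i\le y_i^\pi(T)\le S_i\}\le(f_i+1-\alpha)\,m(S_i-s_i), \tag{9}$$
$$\mu/b_i\le f_i+O(1-\alpha). \tag{10}$$

For (9), divide time into blocks, starting one in period 0 and one in each period of production at stage $i$. Within a block the position falls by exactly the demand. Once it is at most $S_i$, it stays in $[s_i,S_i]$ only while the further demand totals at most $S_i-s_i$. So the expected number of such periods in a block, given the history at its start, is at most $m(S_i-s_i)$. Discounting each of these periods as if it were the first of its block gives (9).

For (10) we may assume $b_i<\infty$. Summation by parts and $EC_T=\mu/(1-\alpha)$ give
$$b_if_i\ge E[u_i^\pi(T)-u_i^\pi(T-1)]=(1-\alpha)E[u_i^\pi(T)-a_i]=\mu+(1-\alpha)[Ey_i^\pi(T)-a_i].$$
Since $X^\pi_t\ge-y^\pi_i(t-L_i)$, we have $\alpha^{L_i}E[y_i^\pi(T)^-]\le B/p$, which is bounded. This proves (10).

Put $\gamma=\kappa/\beta$, so that $1-\gamma=\kappa e^\kappa$. For $0<q<1$ choose $s=Q(\gamma q)$ and $S=Q(q)$. The left side of (9) is then at least $(1-\gamma)q$. Let $\Theta_\alpha$ denote $\Theta$ with $h_i\psi_i$ replaced by $h_i\alpha^{L_i}\psi_i$ and $M$ by $M_\alpha$. By Lemma 3(a), (9) and (10), uniformly in $e^{-\kappa}<q<1$,
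$$\Theta_\alpha(s,S)\le\sum_ih_i\alpha^{L_i}\psi_i(Q_i(q))+\frac{B+e^{-\kappa}F}{\kappa q}+F+O(1-\alpha).$$
Integrate over this range of $q$, and use Lemma 3(b):
$$(1-e^{-\kappa})\inf\Theta_\alpha\le A+B+e^{-\kappa}F+(1-e^{-\kappa})F+O(1-\alpha)=V(\pi)+O(1-\alpha).$$

Finally let $\alpha\uparrow1$, as in the proof of Theorem 3(a). Near-minimizers of $\Theta_\alpha$ stay bounded, $M_\alpha$ increases to $M$, and $1/m$ is lower semicontinuous. A limit point $(s,S)$ therefore satisfies $(1-e^{-\kappa})\Theta(s,S)\le g(\pi)$. This proves the inequality.

The root $\kappa$ increases with $\beta$. It exceeds 0.2985 at $\beta=1/2$ and 0.401 at $\beta=1$, which gives the numerical bounds. ∎

## References

[1] Benjaafar, S. and ElHafsi, M. (2006). Production and Inventory Control of a Single Product Assemble-to-Order System with Multiple Customer Classes. *Management Sci.* **52** 1896–1912.

[2] Clark, A. and Scarf, H. (1960). Optimal Policies for a Multi-Echelon Inventory Problem. *Management Sci.* **6** 475–490.

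[3] Federgruen, A. and Zipkin, P. (1986). An Inventory Model with Limited Production Capacity and Uncertain Demands. I. The Average-Cost Criterion. *Math. Oper. Res.* **11** 193–207.

[4] Federgruen, A. and Zipkin, P. (1986). An Inventory Model with Limited Production Capacity and Uncertain Demands. II. The Discounted-Cost Criterion. *Math. Oper. Res.* **11** 208–215.

[5] Glasserman, P. (1997). Bounds and Asymptotics for Planning Critical Safety Stocks. *Oper. Res.* **45** 244–257.

[6] Glasserman, P. and Tayur, S. (1994). The Stability of a Capacitated, Multi-Echelon Production-Inventory System under a Base-Stock Policy. *Oper. Res.* **42** 913–925.

[7] Hill, T. and Kertz, R. (1983). Stop Rule Inequalities for Uniformly Bounded Sequences of Random Variables. *Trans. Amer. Math. Soc.* **278** 197–207.

[8] Hu, M. (2026). A Tight $\sqrt2$ Guarantee for Echelon Stock $(R,nQ)$ Policies in Two-Stage Stochastic Serial Systems. arXiv:2609.06318.

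[9] Huh, W. T., Janakiraman, G. and Nagarajan, M. (2010). Capacitated Serial Inventory Systems: Sample Path and Stability Properties under Base-Stock Policies. *Oper. Res.* **58** 1017–1022.

[10] Huh, W. T., Janakiraman, G. and Nagarajan, M. (2016). Capacitated Multiechelon Inventory Systems: Policies and Bounds. *Manufacturing Service Oper. Management* **18** 570–584.

[11] Janakiraman, G. and Muckstadt, J. (2009). A Decomposition Approach for a Class of Capacitated Serial Systems. *Oper. Res.* **57** 1384–1393.

[12] Levi, R., Roundy, R., Shmoys, D. and Truong, V. A. (2008). Approximation Algorithms for Capacitated Stochastic Inventory Control Models. *Oper. Res.* **56** 1184–1199.

[13] Levi, R., Roundy, R., Truong, V. A. and Wang, X. (2017). Provably Near-Optimal Balancing Policies for Multi-Echelon Stochastic Inventory Control Models. *Math. Oper. Res.* **42** 256–276.

[14] Parker, R. and Kapuscinski, R. (2004). Optimal Policies for a Capacitated Two-Echelon Inventory System. *Oper. Res.* **52** 739–755.

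[15] Rosling, K. (1989). Optimal Inventory Policies for Assembly Systems under Random Demands. *Oper. Res.* **37** 565–579.

[16] Rossi, R., Chen, Z. and Tarim, S. A. (2024). On the Stochastic Inventory Problem under Order Capacity Constraints. *European J. Oper. Res.* **312** 541–555.

[17] Shaoxiang, C. and Lambrecht, M. (1996). X-Y Band and Modified $(s,S)$ Policy. *Oper. Res.* **44** 1013–1019.

[18] Shi, C., Zhang, H., Chao, X. and Levi, R. (2014). Approximation Algorithms for Capacitated Stochastic Inventory Systems with Setup Costs. *Naval Res. Logist.* **61** 304–319.

[19] Speck, C. and van der Wal, J. (1991). The Capacitated Multi-Echelon Inventory System with Serial Structure: 1. The "Push Ahead" Effect. COSOR Memorandum, Eindhoven University of Technology.

[20] Tayur, S. (1993). Computing the Optimal Policy for Capacitated Inventory Models. *Stochastic Models* **9** 585–598.

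[21] Veatch, M. and Wein, L. (1994). Optimal Control of a Two-Station Tandem Production/Inventory System. *Oper. Res.* **42** 337–350.

[22] Wijngaard, J. (1972). An Inventory Problem with Constrained Order Capacity. Technical Report, Eindhoven University of Technology.
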